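# Equilibrium constraints representable by the graph of the subdifferential mapping of the nuclear norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which equilibrium constraints can be written as $(G(w),H(w))\in{\rm gph}\,\partial\|\cdot\|_*$ without auxiliary variables. An affine section of this set that is the graph of a continuous map on $\mathbb R^d$ spans at least $2d$ dimensions, and the sections attaining the bound come from Jordan triple systems. This classifies the convex functions and the line-free maximal monotone operators representable with affine $G$ and $H$. With differentiable data and a local error bound, the representable cone complementarity constraints are those of the special symmetric cones. The second-order cone in $\mathbb R^{k+1}$ requires matrices with at least $2^{\lfloor k/2\rfloor}$ rows.

## 1 Introduction

Equip $\mathbb R^{m\times n}$, $m\le n$, with the trace inner product. Write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|$ for the spectral norm, $\mathbb B$ for the unit ball of $\|\cdot\|$, and $\Pi_{\mathbb B}$ for the Euclidean projection onto $\mathbb B$. Liu and Pan [15] considered programs with the matrix equilibrium constraint

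$$
(G(w),H(w))\in\mathcal G:={\rm gph}\,\partial\|\cdot\|_*, \tag{1}
$$

and computed the regular and limiting normal cones to $\mathcal G$. By [15, Lemma 2.1],

$$
(X,Y)\in\mathcal G\iff X\in\mathcal N_{\mathbb B}(Y)\iff Y\in\mathbb B,\ \langle X,Y\rangle=\|X\|_*\iff\Pi_{\mathbb B}(X+Y)=Y. \tag{2}
$$

They present (1) as an extension of polyhedral variational inequality constraints and of second-order and semidefinite cone complementarity constraints [20, 4]. We ask how much the model actually contains: *which equilibrium constraints are instances of* (1)? We exclude auxiliary variables, because adding multipliers as variables can change the local minimizers of a program [3]. Accordingly, call a subset $\Gamma$ of a finite dimensional space **representable** if $\Gamma=\Phi^{-1}(\mathcal G)$ for some $m,n$ and some affine map $\Phi=(G,H)$. For linear matrix inequalities, the corresponding question is that of recognizing spectrahedra [11].

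The answer involves **triple systems**, that is, subspaces $E\subseteq\mathbb R^{m\times n}$ with $XY^{\mathbb T}X\in E$ for all $X,Y\in E$. We prove that a maximal monotone graph containing no line is representable exactly when it is affinely equivalent to

$$
\mathcal G_E:=\mathcal G\cap(E\times E)
$$

for a triple system $E$. Both $G$ and $H$ may depend on all the variables, and no compatibility with the inner products is assumed. The result is the equality case of a dimension inequality (Theorem 3.2). For cones we also settle the local problem with differentiable data, including the smallest matrix size (Theorem 3.3).

The closest earlier work concerns linear projections. Positive unital projections lead to Jordan algebras [5], a fact used for dimension reduction of semidefinite programs in [17]. Over the complex field, ranges of contractive projections on operator algebras are isometric to triple systems [1, 8]; see also [13, 18]. Over the reals the projected triple product can violate the Jordan identity [19], so we prove the real statement that we need in the Appendix. The bilinear equations satisfied by complementarity sets are studied in [9]. These works do not treat representability by (1).

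Throughout, two sets are *affinely equivalent* if an affine bijection of their ambient spaces maps one onto the other. The linear part of an affine map $H$ is $H'$. The symmetric and positive semidefinite matrices of order $N$ form $\mathbb S^N$ and $\mathbb S^N_+$, and $Z_+$ is the positive part of $Z\in\mathbb S^N$. We say that $Y$ *norms* $X$ if $(X,Y)\in\mathcal G$. A *tripotent* is a matrix $e$ with $ee^{\mathbb T}e=e$. Matrices $X,Y$ are called *orthogonal* if $XY^{\mathbb T}=0$ and $X^{\mathbb T}Y=0$. The dilation

$$
X\mapsto\begin{bmatrix}0&X\\X^{\mathbb T}&0\end{bmatrix}\in\mathbb S^{m+n} \tag{3}
$$

preserves the spectral norm, orthogonality and the product $XY^{\mathbb T}X$.

## 2 Preliminaries

We first recall the classification of triple systems [16, §11], [14], which is needed only to make our results explicit. Under the spectral norm, they are up to isometry precisely the finite $\ell_\infty$-sums of the following spaces:

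- the $p\times q$ real, complex or quaternionic matrices, with the operator norm;
- the Hermitian or the skew-Hermitian matrices over these three algebras, and the complex symmetric or skew-symmetric matrices, with the operator norm;
- $\mathbb R^p\times\mathbb R^q$ with the norm $\|u\|_2+\|v\|_2$, and $\mathbb R^{2\times q}$ with the nuclear norm.

We need three lemmas. The first uses the unique decomposition $X=\sum_{i=1}^r\sigma_ie_i$ with $\sigma_1>\dots>\sigma_r>0$ and with nonzero, mutually orthogonal tripotents $e_i$.

**Lemma 2.1.** *For a subspace $E\subseteq\mathbb R^{m\times n}$, the following are equivalent:*

(a) $\Pi_{\mathbb B}(E)\subseteq E$;

(b) *$XX^{\mathbb T}X\in E$ for all $X\in E$;*

(c) *for every $X\in E$, the tripotents in its decomposition belong to $E$.*

*In this case $(E,\|\cdot\|_*)$ is the dual of $(E,\|\cdot\|)$, and $\mathcal G_E$ is homeomorphic to $E$.*

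**Proof.** Clearly (c) implies (a) and (b). Let $0\ne X\in E$. For $t$ slightly below $\sigma_1$ we have $X-t\Pi_{\mathbb B}(X/t)=(\sigma_1-t)e_1$. Also, the iterates of $X/\sigma_1$ under $Z\mapsto ZZ^{\mathbb T}Z$ converge to $e_1$. Thus either (a) or (b) gives $e_1\in E$, and (c) follows by induction on $r$.

The matrix $\sum_ie_i\in E$ norms $X$, which proves the duality. By (2), $Z\mapsto(Z-\Pi_{\mathbb B}Z,\Pi_{\mathbb B}Z)$ is a homeomorphism of $E$ onto $\mathcal G_E$. $\square$

We call such a subspace **invariant**. Every triple system is invariant. The next lemma supplies the dimension inequality.

**Lemma 2.2.** *Let $\Gamma$ be a nonempty semialgebraic set that is a topological $d$-manifold without boundary. Let $H$ be an affine map such that every fibre $\Gamma\cap H^{-1}(Y)$ is a closed convex set containing no line. Then ${\rm rank}\,H'\ge d$.*

**Proof.** By Hardt's triviality theorem [2, Theorem 9.3.2] and cell decomposition, $H(\Gamma)$ is a finite disjoint union of semialgebraic cells $S_i\cong\mathbb R^{d_i}$ with the following property: $\Gamma_i:=\Gamma\cap H^{-1}(S_i)$ is homeomorphic over $S_i$ to $S_i\times F_i$, where $F_i$ is a fibre. Put $I=\{i:\dim\Gamma_i=d\}$. The union of the $\Gamma_i$, $i\in I$, is dense in $\Gamma$. Hence $H(\Gamma)\subseteq\bigcup_{i\in I}{\rm cl}\,S_i$.

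Choose $j\in I$ with $d_j$ maximal. For $i\in I$, the frontier ${\rm cl}\,S_i\setminus S_i$ and its closure have dimension less than $d_j$. Pick $Y\in S_j$ outside these closures. Near $Y$ the set $H(\Gamma)$ coincides with $S_j$, so $\Gamma_j$ is a neighbourhood in $\Gamma$ of the fibre over $Y$.

Now $S_j\times F_j$ is a manifold whose boundary is $S_j$ times the relative boundary of $F_j$. Since $\Gamma$ has no boundary, $F_j$ has empty relative boundary. It is therefore an affine set, and hence a point. Thus $d=d_j\le{\rm rank}\,H'$. $\square$

The last lemma restates the tangent cone formula of Liu and Pan.

**Lemma 2.3.** *For each $(X,Y)\in\mathcal G$ there are an integer $b\le m$, a subspace $\mathcal L$, and linear maps $\mathcal A,\mathcal B$ into $\mathbb S^b$ such that*

$$
\mathcal T_{\mathcal G}(X,Y)=\{W\in\mathcal L:\ \mathcal AW\succeq0,\ \mathcal BW\succeq0,\ \langle\mathcal AW,\mathcal BW\rangle=0\}.
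$$

**Proof.** By [15, Lemma 3.1], $(U,V)$ is tangent exactly when $\Pi_{\mathbb B}'(X+Y;U+V)=V$. Write this equation in singular bases of $X+Y$, and let $\beta$ index the singular values equal to $1$. By [15, Lemma 2.3], all blocks of the equation are linear except

$$
U_{\beta\beta}=\big({\rm sym}(U_{\beta\beta}+V_{\beta\beta})\big)_+,
$$

where ${\rm sym}$ denotes the symmetric part. This says that $U_{\beta\beta}$ is symmetric, and that ${\rm sym}\,U_{\beta\beta}$ and $-{\rm sym}\,V_{\beta\beta}$ are positive semidefinite with zero inner product. $\square$

## 3 Constraints representable by ${\rm gph}\,\partial\|\cdot\|_*$

We begin with the sections $\mathcal G_E$. We then turn to arbitrary affine data, and finally to differentiable data.

### 3.1 Invariant subspaces

For complex subspaces, closure under $X\mapsto XX^*X$ implies closure under the triple product by polarization [10]. Real polarization yields only the fully symmetrized product. The next theorem shows that the difference is confined to Euclidean summands. A similar exception is known for isometries of real triples [14].

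**Theorem 3.1.** *A subspace $E$ is invariant if and only if*

$$
E=J\oplus L_1\oplus\dots\oplus L_s,
$$

*where matrices in different summands are orthogonal, $J$ is a triple system, and every element of each $L_i$ is a multiple of a tripotent. In particular, every invariant subspace is isometric to a triple system.*

**Proof.** Such a sum satisfies Lemma 2.1(b), and it is an $\ell_\infty$-sum. On $L_i\setminus\{0\}$ the function $\|X\|_F^2/\|X\|^2={\rm rank}\,X$ is continuous and even, hence constant. So $L_i$ is Euclidean, and is isometric to a triple system of row vectors.

It remains to decompose an invariant subspace $E\ne\{0\}$. We argue by induction on $\dim E$, and by (3) we assume $E\subseteq\mathbb S^N$. Let $[x,y,z]$ be the sum of the six products of $x,y,z$ in all orders. By polarization, $[E,E,E]\subseteq E$.

Let $r$ be the largest size of a family of nonzero, mutually orthogonal tripotents in $E$. Call a family of this size a *frame*. Given a frame $e_1,\dots,e_r$, put

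$$
c_i=e_i^2,\qquad c_0=I-\sum_{i=1}^rc_i,\qquad M_{ij}=\{c_iZc_j+c_jZc_i:Z\in\mathbb S^N\}.
$$

For $i\ge1$, let $A_i$ and $B_i$ be the eigenspaces of $z\mapsto e_ize_i$ on $M_{ii}$ for the eigenvalues $1$ and $-1$, and put $N_i=B_i\oplus M_{i0}$. For distinct $i,j\ge1$, the maps

$$
z\mapsto\tfrac12[e_i,e_i,z]=c_iz+e_ize_i+zc_i,\qquad
z\mapsto[e_i,e_j,z]=e_ize_j+e_jze_i \tag{4}
$$

preserve $E$. The first acts as $3$ on $A_i$, as $1$ on $N_i$ and on these $M_{ij}$, and as $0$ on the other blocks. The second vanishes on all blocks except $M_{ij}$, where it is an involution with eigenspaces $M_{ij}^\pm$. Thus the joint eigenspaces of the maps (4) are $M_{00},A_i,N_i,M_{ij}^\pm$, and $E$ is the direct sum of its intersections with them.

By Lemma 2.1(c) and the maximality of $r$,

$$
E\cap M_{00}=\{0\},\qquad E\cap A_i=\mathbb Re_i. \tag{5}
$$

Indeed, if $z\in E\cap A_i$ were not a multiple of $e_i$, then for small $\varepsilon>0$ the matrix $|e_i+\varepsilon z|=c_i+\varepsilon e_iz$ would have two distinct positive eigenvalues. We could then replace $e_i$ by two tripotents.

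Call $i$ *isolated* if $E\cap M_{ij}=\{0\}$ for all $j\ge1$ with $j\ne i$.

**Case 1: some frame has an isolated index $i$.** Let $L=E\cap(A_i\oplus N_i)$, and let $E'$ be the sum of the other components of $E$. For $z\in E\cap N_i$ and $z'\in E\cap N_j$ with $j\ne i$, we have $zz'=c_izz'c_j$ and

$$
[z,z',e_i]=e_izz'+z'ze_i\in E\cap M_{ij}=\{0\}.
$$

Hence $zz'=0$. The other products between components of $L$ and $E'$ vanish by their block form. So $L$ and $E'$ are orthogonal, and both are therefore closed under cubes. An element of $L$ with two distinct nonzero singular values would give, together with the $e_j$ for $j\ne i$, at least $r+1$ orthogonal tripotents. Thus $L$ consists of multiples of tripotents. Apply the induction hypothesis to $E'$.

**Case 2: no frame has an isolated index.** Fix a frame and an index $i$. Choose $j$ and $0\ne u\in E\cap M_{ij}^\pm$. Write $u=a+a^{\mathbb T}$ with $a=c_iuc_j$, so that $e_iae_j=\pm a$. Then $aa^{\mathbb T}$ commutes with $e_i$, and

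$$
\tfrac12[u,u,e_i]=2e_iaa^{\mathbb T}+a^{\mathbb T}e_ia
$$

has $A_i$-component $2e_iaa^{\mathbb T}$. By (5), we can scale $u$ so that $aa^{\mathbb T}=c_i$.

Let $z\in E\cap N_i$, and write $z=z_0+b+b^{\mathbb T}$ with $z_0\in B_i$ and $b=c_0zc_i$. Since $z_0$ anticommutes with $e_i$, block multiplication gives

$$
w:=[z,e_i,u]=be_ia+(be_ia)^{\mathbb T},\qquad [w,e_j,u]=\pm(b+b^{\mathbb T}).
$$

Consequently $e_ize_i=-z_0\in E$. The map $z\mapsto e_ize_i$ is the identity on $A_i$ and vanishes on the remaining components, so it preserves $E$. Together with (4), this gives $yEy\subseteq E$ whenever $y$ lies in the span of a frame.

The elements of $E$ with $r$ distinct nonzero singular values form a nonempty open subset of $E$, and each lies in the span of a frame. The condition $yEy\subseteq E$ is polynomial in $y$, so it holds on all of $E$. Thus $E$ is a triple system. $\square$

**Remark 3.1.** The summands $L_i$ are needed. The block diagonal matrices

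$$
X(s,t)=\begin{bmatrix}s&t\end{bmatrix}\oplus\begin{bmatrix}s&-t\\t&s\end{bmatrix}
$$

form an invariant subspace that does not contain $X(1,0)X(0,1)^{\mathbb T}X(1,0)$.

### 3.2 Affine data

We shall use the following real counterpart of the complex results in [1, 8]. Its proof is given in the Appendix.

**Proposition 3.1.** *If a linear projection of $\mathbb R^{m\times n}$ is contractive for the spectral norm, then its range is isometric to a triple system.*

We can now prove the main result.

**Theorem 3.2.** *Let $\psi:\mathbb R^d\to\mathbb R^k$ be continuous, and suppose that ${\rm gph}\,\psi=\Phi^{-1}(\mathcal G)$ for an injective affine map $\Phi=(G,H)$. Then $k\ge d$. If $k=d$, then ${\rm gph}\,\psi$ is affinely equivalent to $\mathcal G_J\subseteq J\times J$ for a triple system $J$ of dimension $d$.*

Every triple system occurs here, with $\psi=\Pi_{\mathbb B}|_J$.

**Proof.** Put $V=\mathbb R^d\times\mathbb R^k$, $\Gamma={\rm gph}\,\psi$ and $\Lambda=\ker H'$. Let $\pi:V\to\mathbb R^d$ be the first projection.

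*The inequality.* The set $\Gamma$ is a semialgebraic $d$-manifold, and

$$
\Gamma\cap H^{-1}(Y)=\{w:H(w)=Y,\ G(w)\in\mathcal N_{\mathbb B}(Y)\}.
$$

These fibres are closed and convex. They contain no line, because $\Phi$ is injective and the normal cones to $\mathbb B$ are pointed. Lemma 2.2 gives ${\rm rank}\,H'\ge d$.

Since $H$ is bounded on $\Gamma$, the set $\Gamma$ lies within a bounded distance of $\Lambda$. As $\pi(\Gamma)=\mathbb R^d$, it follows that $\pi(\Lambda)=\mathbb R^d$. Hence

$$
d+k=\dim\Lambda+{\rm rank}\,H'\ge2d.
$$

*The behaviour at infinity.* Assume $k=d$. Then $\pi|_\Lambda$ is bijective, and the spaces

$$
E:=H'(V),\qquad F:=G'(\Lambda)
$$

both have dimension $d$. Given $\lambda\in\Lambda$ and $t>0$, let $w_t\in\Gamma$ satisfy $\pi w_t=t\pi\lambda$. The distance from $w_t$ to $\Lambda$ is bounded, so $w_t=t\lambda+O(1)$. We have $(G(w_t)/t,H(w_t))\in\mathcal G$. Letting $t\to\infty$ along a subsequence on which $H(w_t)$ converges, we obtain:

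$$
\text{every }X\in F\text{ is normed by some }Y_X\in\mathbb B\cap H(V). \tag{6}
$$

Thus $X$ is also normed by $(Y_X-Y_{-X})/2\in\mathbb B\cap E$. In particular, the pairing of $F$ and $E$ is nondegenerate, and $(F,\|\cdot\|_*)$ is the dual of $(E,\|\cdot\|)$.

Let $P$ be the projection onto $E$ along the annihilator of $F$. Its adjoint $P^*$ projects onto $F$. For any matrix $Z$, choose $y\in E$ norming $P^*Z$. Then

$$
\|P^*Z\|_*=\langle P^*Z,y\rangle=\langle Z,y\rangle\le\|Z\|_*.
$$

So $P$ is contractive for the spectral norm. By Proposition 3.1, $E$ is isometric to a triple system $J$. The set $\Gamma_0:=\mathcal G\cap(F\times E)$ is defined by the norm of $E$, its dual norm and their pairing. By Lemma 2.1, it is therefore linearly equivalent to $\mathcal G_J$ and homeomorphic to $\mathbb R^d$.

*The whole graph.* Consider $\Psi=(P^*G,PH):V\to F\times E$. Its linear part $(P^*G',H')$ is injective, since $P^*G'=G'$ on $\Lambda$. Thus $\Psi$ is an affine bijection.

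Let $(X,Y)\in\Phi(\Gamma)$. By (6), choose $\widehat Y\in\mathbb B\cap H(V)$ norming $P^*X$. Since $\widehat Y-Y\in E$ and $X\in\mathcal N_{\mathbb B}(Y)$,

$$
\|P^*X\|_*-\langle P^*X,PY\rangle=\langle P^*X,\widehat Y-Y\rangle=\langle X,\widehat Y-Y\rangle\le0.
$$

Also $PY\in\mathbb B$, so $\Psi(\Gamma)\subseteq\Gamma_0$. The set $\Psi(\Gamma)$ is closed, and by invariance of domain it is open in the connected $d$-manifold $\Gamma_0$. Therefore $\Psi(\Gamma)=\Gamma_0$. $\square$

The classification of equilibrium constraints follows.

**Corollary 3.1.**

(a) *A maximal monotone graph containing no line is representable if and only if it is affinely equivalent to $\mathcal G_J$ for a triple system $J$.*

(b) *For a closed proper convex function $h$ on $\mathbb R^d$, the set ${\rm gph}\,\partial h$ is representable if and only if it is affinely equivalent to*

$$
\mathcal G_J\times(\mathbb R^l\times\{0\})\subseteq J\times J\times\mathbb R^l\times\mathbb R^l
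$$

*for a triple system $J$ and some $l\ge0$.*

(c) *Let $C\subseteq\mathbb R^d$ be closed and convex, with nonempty interior and containing no line. Then ${\rm gph}\,\mathcal N_C$ is representable if and only if $C$ is affinely equivalent to the unit ball of a triple system.*

**Proof.** Representability is preserved by affine equivalence. The set in (b) is represented by $(X,Y,s,t)\mapsto(X\oplus{\rm Diag}(t),\,Y\oplus0)$. By Lemma 2.1, $\mathcal G_J$ is the graph of the inverse of the normal cone mapping of $\mathbb B\cap J$ in $J$. This proves sufficiency in all three parts. We now prove necessity.

(a) By Minty's theorem, $(x,y)\mapsto(x+y,y)$ carries the graph onto that of a continuous map $\mathbb R^d\to\mathbb R^d$. A represented set is invariant under translations by $\ker\Phi'$, so $\Phi$ is injective. Theorem 3.2 applies.

(b) The same change of variables gives $\Gamma={\rm gph}\,\nabla f$, where $f$ is the Moreau envelope of $h$. Let $\Phi$ represent $\Gamma$. Since $\Gamma$ is a graph, $\ker\Phi'=\{(a,Sa):a\in A\}$ for a subspace $A$ and a linear map $S$. Moreover, $\nabla f(z+a)=\nabla f(z)+Sa$ for $a\in A$. Integration yields

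$$
f(z+a)-f(z)=\langle\nabla f(z),a\rangle+\tfrac12\langle Sa,a\rangle.
$$

The left side has constant gradient in $z$. Hence the $A$-component $\alpha(z)$ of $\nabla f(z)$ is affine.

Let $\psi:A^\perp\to A^\perp$ be the other component of $\nabla f|_{A^\perp}$. The affine bijection

$$
A^\perp\times A^\perp\times A\times A\ni(z,p,a,t)\mapsto(z+a,\ p+\alpha(z)+Sa+t)
$$

maps ${\rm gph}\,\psi\times(A\times\{0\})$ onto $\Gamma$. Its restriction to $a=t=0$, followed by $\Phi$, is injective and represents ${\rm gph}\,\psi$. Apply Theorem 3.2.

(c) The maximal monotone graph $\{(x,y):x\in\mathcal N_C(y)\}$ contains no line, because neither $C$ nor its normal cones do. By (a), an affine bijection $\Psi$ maps it onto some $\mathcal G_J$. The second component of $\Psi$ is bounded on every ray $\{(tx,y):t\ge0\}$ with $x\in\mathcal N_C(y)$. These normals span $\mathbb R^d$, since $C$ contains no line. So the second component depends only on $y$. It is then an affine bijection of $\mathbb R^d$ onto $J$ taking $C$ onto $\mathbb B\cap J$. $\square$

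**Remark 3.2.** By the list in Section 2, the only polytopes allowed in (c) are parallelotopes. The subdifferential of a norm is representable exactly when the dual norm is an $\ell_\infty$-sum of norms in that list, up to isometry. This includes $\max(\|u\|_2,\|v\|_2)$ and the spectral norm on $\mathbb R^{2\times q}$.

It excludes every Ky Fan $k$-norm on $\mathbb R^{p\times q}$ with $3\le p\le q$ and $k<p$. To see this, note that the face of $\mathbb B\cap J$ exposed by $\sum\sigma_ie_i\in J$ is symmetric about $\sum e_i$. The dual ball of the Ky Fan norm has the exposed faces

$$
\{Y\in\mathbb S^r:0\preceq Y\preceq I,\ {\rm tr}\,Y=k\},\qquad k<r\le p.
$$

Such a face is centrally symmetric only when $r=2k$, and we may take $r=\max(3,k+1)$.

**Remark 3.3.** Part (b) does not extend to all maximal monotone operators. Let $\theta$ be the projection onto $[-1,1]$. The map $(s,t)\mapsto\frac13(\theta(s),\theta(2s))$ is nonexpansive, so its graph is linearly equivalent to a maximal monotone graph. This graph is representable with diagonal matrices of order two. It contains lines and affinely spans $\mathbb R^4$, whereas no set in (b) both contains a line and spans its ambient space.

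### 3.3 Differentiable data

Let $K\subseteq\mathbb R^d$, $d\ge1$, be a closed convex pointed cone with nonempty interior and dual cone $K^*$. Put

$$
\Gamma_K=\{(x,y)\in K^*\times K:\langle x,y\rangle=0\}.
$$

By Corollary 3.1(c), $\Gamma_K$ is never globally representable. We therefore work near the origin and allow nonlinear data. Some constraint qualification is then needed, since every closed set is the zero set of a smooth function $g$, and $g(w)=0$ means $(g(w),0)\in\mathcal G$. We use a local error bound.

**Theorem 3.3.** *For each positive integer $m$, the following are equivalent.*

(a) *There are $n\ge m$, $\kappa>0$, a neighbourhood $U$ of $0$, and a map $\Phi:U\to\mathbb R^{m\times n}\times\mathbb R^{m\times n}$, differentiable at $0$, such that*

$$
\Phi(\Gamma_K\cap U)\subseteq\mathcal G,\qquad
{\rm dist}(w,\Gamma_K)\le\kappa\,{\rm dist}(\Phi(w),\mathcal G)\quad\forall w\in U.
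$$

(b) *$K$ is linearly isomorphic to $J\cap\mathbb S^N_+$, where $N\le m$ and $J\subseteq\mathbb S^N$ is a subspace containing $I$ and closed under squares.*

*When these conditions hold, $\Phi$ can be chosen affine.*

**Proof.** (b) $\Rightarrow$ (a). We may take $K=J\cap\mathbb S^N_+$. The space $J$ is closed under $Z\mapsto Z_+$, so $K$ is self-dual in $J$. Define $\Phi(x,y)=(x,I-y)$, padding both matrices with zeros. The residual $\Pi_{\mathbb B}(X+Y)-Y$ is Lipschitz and vanishes exactly on $\mathcal G$. For small $(x,y)$, its value at $\Phi(x,y)$ is $\rho=y-(y-x)_+$. This vanishes on $\Gamma_K$, and

$$
(x-\rho,y-\rho)=\big((x-y)_+,(y-x)_+\big)\in\Gamma_K.
$$

Both requirements in (a) follow.

(a) $\Rightarrow$ (b). Since $\Gamma_K$ is a closed cone, the two conditions in (a) give

$$
w\in\Gamma_K\iff\Phi'(0)w\in\mathcal T_{\mathcal G}(\Phi(0)).
$$

Apply Lemma 2.3. The set $\Gamma_K$ spans $\mathbb R^{2d}$, so the range of $\Phi'(0)$ lies in $\mathcal L$. We obtain linear maps $A_i,B_i$ into $\mathbb S^b$, $b\le m$, such that $(x,y)\in\Gamma_K$ exactly when $A_1x+A_2y$ and $B_1x+B_2y$ are positive semidefinite with zero inner product. Taking $y=0$ or $x=0$ shows that $(A_1x,B_1x)$ and $(A_2y,B_2y)$ are themselves such pairs for $x\in K^*$ and $y\in K$.

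Fix $y_0\in{\rm int}\,K$. Let $p,p'$ be the orthogonal projectors onto the ranges of $A_2y_0$ and $B_2y_0$, so that $pp'=0$. For every $y$ we have $y_0\pm\varepsilon y\in K$ for small $\varepsilon$. Hence $A_2y=p(A_2y)p$ and $B_2y=p'(B_2y)p'$. Define

$$
Rx=p(B_1x)p+p'(A_1x)p',\qquad Sy=A_2y+B_2y,\qquad T=R^*S.
$$

Then $R(K^*)$ and $S(K)$ lie in $\mathbb S^b_+$. For $x\in K^*$ and $y\in K$,

$$
\langle x,Ty\rangle=\langle A_1x+A_2y,\ B_1x+B_2y\rangle\ge0,
$$

with equality exactly when $\langle x,y\rangle=0$. Thus $T$ maps the interior of $K$ into the interior, and the boundary into the boundary. If $y\notin K$, the open segment from $y_0$ to $y$ meets the boundary, which forces $Ty\notin K$. So $T^{-1}(K)=K$. Since $K$ is pointed, $T$ is an automorphism of $K$.

Fix $x_0\in{\rm int}\,K^*$. The range of $Rx_0$ contains the range of every $Rx$ and lies in that of $Sy_0$. Compress $R$ and $S$ to this range, of dimension $N\le m$. This leaves $T$ unchanged and makes $Rx_0$ and $Sy_0$ positive definite. Applying mutually inverse congruences to $R$ and $S$, we may also assume $Sy_0=I$.

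Now $P=ST^{-1}R^*$ is a projection onto $J:=S(\mathbb R^d)$ with $PI=I$. Because $R^*(\mathbb S^N_+)\subseteq K$, the map $P$ preserves $\mathbb S^N_+$, and $S$ maps $K$ bijectively onto $J\cap\mathbb S^N_+$.

We finish with the standard argument for faithful positive projections [5]. For $Z\in J$, Kadison's inequality gives $P(Z^2)\succeq(PZ)^2=Z^2$. Since $R^*P=R^*$, we have $\langle Rx_0,P(Z^2)-Z^2\rangle=0$. As $Rx_0\succ0$, it follows that $Z^2=P(Z^2)\in J$. $\square$

**Corollary 3.2.** *Condition* (a) *of Theorem 3.3 holds for some $m$ exactly when $K$ is isomorphic to a product of second-order cones and of real, complex or quaternionic positive semidefinite cones. For the second-order cone in $\mathbb R^{k+1}$, $k\ge2$, the least such $m$ is $m_k$, where*

$$
(m_2,\dots,m_9)=(2,4,8,8,16,16,16,16),\qquad m_{k+8}=16m_k.
$$

*In particular, $m_k\ge2^{\lfloor k/2\rfloor}$.*

**Proof.** The Jordan algebras of real symmetric matrices are, up to isomorphism, the Euclidean Jordan algebras without an exceptional summand; see [6] and [17, Proposition 2.8]. This gives the first assertion.

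A symmetric cone determines its Euclidean Jordan algebra up to isomorphism [6]. For the second-order cone, (b) therefore asks for $P_1,\dots,P_k\in\mathbb S^N$ with $P_iP_j+P_jP_i=2\delta_{ij}I$. The least order of such a symmetric Clifford system is $m_k$ [7]. $\square$

Thus (1) contains semidefinite complementarity locally with no increase in size, and second-order cone complementarity only at exponential size. Among pointed polyhedral cones with nonempty interior, it covers only the simplicial ones.

We end with a consequence for optimality conditions. If $J$ is a triple system, $(X,Y)\in J\times J$ and $\rho=\Pi_{\mathbb B}(X+Y)-Y$, then $(X-\rho,Y+\rho)\in\mathcal G_J$. Hence the representation $\mathcal G_J=\mathcal G\cap(J\times J)$ has a global error bound. By the normal cone rule under calmness [12], every limiting normal to $\mathcal G_J$ in $J\times J$ is the orthogonal projection of a limiting normal to $\mathcal G$. The normal cones studied in [15] therefore supply multiplier rules for all the constraints classified in Corollary 3.1.

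## Appendix

**Proof of Proposition 3.1.** The image of (3) is the range of the contractive projection $Z\mapsto(Z-DZD)/2$, where $D=I_m\oplus(-I_n)$. It thus suffices to treat a contractive projection $P$ of $\mathbb S^N$. Put

$$
E={\rm ran}\,P,\qquad F={\rm ran}\,P^*,\qquad C=\mathbb B\cap E.
$$

Then $(F,\|\cdot\|_*)$ is the dual of $E$. We use induction on $\dim E$, the case $E=\{0\}$ being trivial.

Let $p$ be the orthogonal projector onto the sum of the ranges of the matrices in $F$. Then $P(pYp)=PY$ for all $Y$. So $y\mapsto pyp$ is isometric on $E$, and $Y\mapsto p(PY)p$ is a contractive projection of $p\mathbb S^Np$ with the same space $F$. We may therefore assume that

$$
\text{the ranges of the matrices in }F\text{ span }\mathbb R^N. \tag{7}
$$

**Step 1: faces.** The use of polar parts in this step follows [8]. For $X\in F$, put

$$
v={\rm sign}\,X,\quad q=I-v^2,\quad M_X=q\mathbb S^Nq,\quad E_X=E\cap M_X,\quad F_X=F\cap M_X,\quad e_X=Pv.
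$$

The symmetric matrices $Y$ norming $X$ form the set $v+(\mathbb B\cap M_X)$, and they satisfy $YX=XY=|X|$. The projection $P$ maps this set into itself, with image the face $C_X$ of $C$ exposed by $X$. Hence

$$
e_X-v\in M_X,\qquad P(M_X)\subseteq M_X,\qquad C_X=e_X+(C\cap E_X). \tag{8}
$$

In particular, $E_X$ is the range of the contractive projection $Y\mapsto P(qYq)$.

We claim that, for $Z\in F$,

$$
Z\in F_X\iff Z\text{ is normed by some }z\in C\cap E_X, \tag{9}
$$

and that $e_XZ=0$ in this case. If $Z\in F_X$, take $z=P({\rm sign}\,Z)$. Conversely, suppose that $z\in C\cap E_X$ norms $Z$. Both $z\pm e_X$ lie in $C$, so both norm $Z$. Thus $(z\pm e_X)Z=|Z|$, which gives $e_XZ=0$ and $|X|Z=Xe_XZ=0$. This proves the claim.

By (9) and the Hahn–Banach theorem, restriction to $E_X$ identifies $F_X$ isometrically with the dual of $E_X$.

**Step 2: isometries.** Let $O$ be the identity component of the compact group of linear isometries of $E$, with Lie algebra $\mathfrak o$. It acts on $F$ by $\langle gX,gy\rangle=\langle X,y\rangle$. By (8), $e_X$ is the centre of $C_X$ and $E_X$ is its direction space. Together with (9), this gives

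$$
e_{gX}=ge_X,\qquad E_{gX}=gE_X,\qquad F_{gX}=gF_X\qquad(g\in O).
$$

For every skew-symmetric $\Omega$, the map $y\mapsto P(\Omega y-y\Omega)$ on $E$ belongs to $\mathfrak o$. Indeed, its exponential at any real time $t$ is the limit, as $l\to\infty$, of the $l$th powers of the contractions

$$
y\mapsto P\big(\exp(t\Omega/l)\,y\,\exp(-t\Omega/l)\big).
$$

This is the linear case of the projection principle of [13, 18].

**Step 3: smooth boundary points.** Call a boundary point $y$ of $C$ *smooth* if there is a unique $X\in F$ with $\|X\|_*=\langle X,y\rangle=1$. Smooth points are dense in the boundary. Fix such a pair $y,X$, and write $e=e_X$ and $j=e-v$. We show that

$$
F=\mathbb RX\oplus\mathfrak oX\oplus F_X, \tag{10}
$$

$$
jZq=0\qquad\forall Z\in F. \tag{11}
$$

For $y'\in C_X$, the function $g\mapsto\langle gX,y'\rangle$ is maximal at the identity. So $\mathfrak oX$ annihilates $e$ and $E_X$. Also, $X$ annihilates $E_X$ and $\langle X,e\rangle=1$.

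Conversely, suppose that $\mathbb RX+\mathfrak oX$ annihilates $z\in E$. By Step 2, $\langle X,\Omega z-z\Omega\rangle=0$ for every skew-symmetric $\Omega$, so $z$ commutes with $X$. Let $w$ be a unit eigenvector of $X$ with eigenvalue $\lambda\ne0$. The functional $y'\mapsto{\rm sign}(\lambda)\,w^{\mathbb T}y'w$ on $E$ has norm at most one and equals one at $y$. By smoothness it is $\langle X,\cdot\rangle$, and so $w^{\mathbb T}zw=0$. Since $z$ preserves the eigenspaces of $X$, it vanishes on those with $\lambda\ne0$. Hence $z\in E_X$.

Thus $\mathbb RX\oplus\mathfrak oX$ is the annihilator of $E_X$ in $F$, and (10) follows from Step 1.

For $Z=X$ and for $Z\in F_X$ we have $jZ=0$. For $Z=\delta X$ with $\delta\in\mathfrak o$, put $g_t=\exp(t\delta)$. The smooth curve

$$
q(g_te)(g_tX)q=q\,|g_tX|\,q
$$

is positive semidefinite and vanishes at $t=0$. Its derivative there is therefore zero. Since $Xq=0$ and $qe=j$, this derivative is $jZq$. This proves (11).

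**Step 4: an alternative.** We show that either $E$ splits off a Euclidean summand or $v\in E$. Let $U\subseteq E$ be the annihilator of $\bigcup_{g\in O}gF_X$. It is an $O$-invariant subspace.

*Suppose that $U\ne\{0\}$.* Take $0\ne u\in U$. By (10), $g\mapsto\langle X,gu\rangle$ is not identically zero. Replace $u$ by a point of its orbit at which $|\langle X,\cdot\rangle|$ is maximal. Then the hyperplane $\mathfrak oX\oplus F_X$ annihilates $u$. It also annihilates $e$, so $e\in U$.

If $ge=e$, the face $C_{gX}$ contains the centre of $C_X$. It then contains $y$, and smoothness gives $gX=X$. Consequently $\dim\mathfrak oe\ge\dim\mathfrak oX$. Moreover, $e\notin\mathfrak oe$, since $X$ annihilates $\mathfrak oe$. The inclusion $\mathbb Re\oplus\mathfrak oe\subseteq U$ and (10) now show that $U$ is the whole annihilator of $F_X$.

Thus $F_X$ is $O$-invariant, and $F_{gX}=F_X$ for all $g\in O$. The matrices in $F_1:={\rm span}(OX)$ are therefore orthogonal to those in $F_X$. By (10), $F_1=\mathbb RX\oplus\mathfrak oX$, and $F$ is the $\ell_1$-sum of $F_1$ and $F_X$.

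The compact orbit $OX$ has codimension one in $F_1$. If $\dim F_1\ge2$, it is open and closed in a sphere of an $O$-invariant inner product, so it is the whole sphere. In every case the nuclear norm on $F_1$ is Euclidean. By duality, $E$ is isometric to the $\ell_\infty$-sum of a Euclidean space and $E_X$. The induction hypothesis applies to $E_X$ and completes the proof in this case.

*Suppose that $U=\{0\}$.* For $g$ near the identity, the matrix $gX$ is injective on ${\rm ran}\,X$. Taking orthogonal complements gives

$$
{\rm ran}(gX)+\ker X=\mathbb R^N.
$$

Let $Z\in F_X$. The matrix product $j\cdot(gZ)$ vanishes on ${\rm ran}(gX)$ because $gZ\in F_{gX}$. It vanishes on $\ker X$ by (11). Hence $j\cdot(gZ)=0$ for $g$ near the identity, and by analyticity for every $g$ in the connected group $O$. The matrices $gZ$ span $F$, so (7) gives $j=0$. Thus $v=e\in E$.

**Step 5: conclusion.** We may now assume that $U=\{0\}$ at every smooth boundary point $y$. Each such $y$ then admits a nonzero tripotent $v\in E$ with $(y-v)v=0$. The nonzero tripotents of $E$ form a compact set, so by density the same holds for every $y\in E$ with $\|y\|=1$. For such $y$,

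$$
y^3=v+(y-v)^3,\qquad{\rm rank}(y-v)<{\rm rank}\,y.
$$

Scaling and induction on the rank show that $E$ is closed under cubes. By Lemma 2.1 and Theorem 3.1, $E$ is isometric to a triple system. $\square$
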